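# Version-Space Convergence Is coNP-Complete for Boolean Halfspaces, Even with Small Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that a learner with an efficient consistency algorithm may still be unable to tell when it has finished. For halfspaces over {0,1}ⁿ, consistency is a linear program. We prove that it is nevertheless coNP-complete to decide whether exactly one halfspace fits the data. For every fixed ε > 0, this holds even when there are at most n + n^ε examples and we are given a consistent halfspace with positive integer weights at most n^ε. Replacing either n^ε by a constant makes the problem polynomial. The proof also shows that finding a single element of either boundary set is NP-hard, and that a nearly uniform element of the version space cannot be drawn in polynomial time unless NP = RP. A separate argument, close to a theorem of Babin, gives coNP-completeness for Horn sentences.

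## 1 Introduction

A learner that receives labeled examples can ask which concepts in its class are still possible. Mitchell (1982) called this set the version space, and represented it by its maximally specific and maximally general members, the boundary sets S and G. One attraction of the method is its stopping rule. When S and G contain the same single concept, the version space has converged and no further data are needed. Its drawback is that boundary sets can be exponentially large (Haussler 1988).

Hirsh, Mishra, and Pitt (1997; 2004) showed that boundary sets can be dispensed with. Given an efficient test for whether some concept fits the data, one can classify new examples, detect collapse, and compare version spaces using only the stored examples. They did not recover the stopping rule. As evidence that it is harder, they noted that convergence for monotone formulas is equivalent to testing monotone duality. That problem has a quasi-polynomial algorithm (Fredman & Khachiyan 1996), and no polynomial one under the Exponential Time Hypothesis (Kobayashi, Kurita, & Wasa 2026). For 1-decision lists, convergence is polynomial (Eiter, Ibaraki, & Makino 2002).

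In this paper we settle the question for halfspaces over the Boolean cube: convergence is coNP-complete. Unless P = NP, no representation of these version spaces can both be built in polynomial time and support a polynomial-time stopping rule. Size is also not the only obstacle to boundary sets, since producing even one boundary element is NP-hard.

Samples that determine a halfspace were studied by Anthony, Brightwell, and Shawe-Taylor (1995), and recently by Anthony (2026). Such a sample has at least n + 1 examples. We know of no published hardness result for recognizing one.

It is known to be hard to compare two halfspaces with binary-encoded weights, but that difficulty disappears for small weights (see Elkind et al. 2008). Our result holds for targets with weights at most n^ε. Such a target can be compared with any proposed rival in polynomial time. The difficulty lies in deciding whether a rival exists.

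The idea of the proof is to use examples to force the weights of every consistent halfspace close to a polytope of our choosing. We leave one weight free to move for each vertex of a graph, and we prevent adjacent weights from dropping together. A label can then change exactly when the graph has a large independent set.

We first prove the main theorem (Section 3). We then derive its consequences for other operations (Section 4). Finally, we show that constant bounds on the weights or on the extra examples restore tractability, and we treat Horn sentences (Section 5).

## 2 Definitions and Notation

We identify an example in {0,1}ⁿ with the set of attributes that are true in it, and a concept with its set of positive examples. A *sample* is a pair (P, N) of sets of positive and negative examples. Its *version space* in a class C consists of the concepts in C that contain P and are disjoint from N. These concepts are called *consistent*. The boundary sets S and G are the minimal and maximal consistent concepts under inclusion.

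**Definition 2.1** The *convergence problem* for C is: given a sample, does its version space in C contain exactly one concept?

Suppose that the existence of a consistent concept can be decided in polynomial time. Then convergence is in coNP, because a nonempty version space has not converged exactly when some example can consistently be given both labels.

For real weights w on the attributes, write w(X) for the total weight of a set X. A *halfspace* is a concept of the form {X : w(X) > θ}. Different weights may define the same halfspace. Let HS be the class of all halfspaces. Its consistency problem is solved by linear programming. Let HS_ε consist of the halfspaces on n attributes whose weights and threshold can be chosen to be integers in [1, n^ε].

An example is *essential* for a halfspace f if changing its label, and no other, gives a halfspace. In Sections 4 and 5 we use the following fact (Anthony, Brightwell, & Shawe-Taylor 1995): a sample labeled by f has converged in HS if and only if it contains every essential example of f.

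It is convenient to work first with one weight vector and many thresholds.

**Definition 2.2** A *threshold system* consists of:

- a set E of attributes with positive integer weights w₀;
- a set T ⊆ {0, 1, …, w₀(E)} of at least two *thresholds*, including 0;
- a family of subsets of E, called *tests*, including ∅ and all singletons.

A *solution* is a real weight function w on E, together with reals θ_τ for τ ∈ T, such that for every test X and every τ ∈ T,

w(X) > θ_τ if and only if w₀(X) > τ.

In a given solution, a set X is *above* τ if w(X) > θ_τ, and *below* τ otherwise. The system is *rigid* if, for every X ⊆ E and τ ∈ T, all solutions put X on the same side of τ.

Taking w = w₀ and θ_τ = τ gives a solution. Every solution has positive weights, since ∅ is below threshold 0 and every singleton is above it.

## 3 Convergence for Boolean Halfspaces

We begin with two propositions. The first packs a threshold system into one halfspace.

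Add a *selector* attribute y_τ for each τ ∈ T, and put Θ = 2w₀(E) + 1. For a weight function w on E, let h[w] be the halfspace with threshold Θ, weights w on E, and weight Θ − τ on y_τ. The *sample of the system* consists of the following examples, labeled by h[w₀]:

- the set E;
- every pair of selectors;
- X ∪ {y_τ}, for every test X and threshold τ.

**Proposition 3.1**

1. All weights of a consistent halfspace are positive. If the system is rigid, then h[w₀] is the only consistent halfspace.
2. If w is positive and w(E) ≤ Θ, then h[w] differs from h[w₀] exactly on those examples X ∪ {y_τ}, with X ⊆ E, for which just one of w(X) and w₀(X) exceeds τ.

**Proof:** For w as in part 2, and in particular for w₀, the halfspace h[w] rejects every example with no selector. It accepts every example with two or more, since two selectors weigh at least 2Θ − 2w₀(E) > Θ. It accepts X ∪ {y_τ} exactly when w(X) > τ. This proves part 2.

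For part 1, let (w, θ) define any consistent halfspace. The restriction of w to E, with θ_τ = θ − w(y_τ), is a solution, so the weights on E are positive. Selector weights are positive because single selectors are negative examples and pairs are positive. The examples E and {y_τ, y_σ} therefore determine all labels except those of examples with exactly one selector. Rigidity determines the rest. ∎

The second proposition says that comparisons of pairs force a sequence to be almost evenly spaced. The idea is that of a standard sequence in measurement theory (Krantz et al. 1971).

**Proposition 3.2** Let a₀, …, a_ρ and a′₀, …, a′_ρ be reals, with ρ ≥ 1, such that aᵢ + a′ⱼ < a_{i′} + a′_{j′} whenever i + j < i′ + j′. Put γ = (a_ρ − a₀)/ρ. Then γ > 0, and

|a_{i+s} − aᵢ − sγ| ≤ 3γ

whenever 0 ≤ i ≤ i + s ≤ ρ and (s + 2)² ≤ ρ.

**Proof:** Both sequences are increasing. Call a_{i+s} − aᵢ a step of a of length s. By hypothesis, a step of either sequence is smaller than every longer step of the other. Hence a step of a is smaller than every step of a whose length is greater by two.

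Let D be a step of a of length s. The range contains ⌊ρ/(s+2)⌋ non-overlapping steps of length s + 2, each exceeding D. Therefore

D ≤ ργ(s + 2)/(ρ − s − 1) ≤ (s + 3)γ,

using ρ ≥ (s + 1)(s + 3). If s > 3, the range is covered by ⌈ρ/(s−2)⌉ steps of length s − 2, each less than D. Therefore

D ≥ ργ(s − 2)/(ρ + s − 3) ≥ (s − 3)γ,

using ρ ≥ (s − 3)². For s ≤ 3, the lower bound follows from D ≥ 0. ∎

**Theorem 3.1** Fix ε > 0. Given a graph Γ on t vertices and a multiple k of 3 with 6 ≤ k ≤ t, one can construct in polynomial time a halfspace f ∈ HS_ε on n attributes, together with its integer weights, and a sample of at most n + n^ε examples labeled by f, such that:

1. If Γ has no independent set of size k, then f is the only consistent concept in HS.
2. Each independent set I of size k gives a consistent f_I ∈ HS_ε, obtained from f by turning one positive example negative. Different sets I give different halfspaces.

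Consequently, convergence is coNP-hard for every class C with HS_ε ⊆ C ⊆ HS, and is coNP-complete for HS.

**Proof:** The last sentence follows from parts 1 and 2, since adding isolated vertices shows that Independent Set remains NP-complete under the restrictions on k. We construct a threshold system, analyze it, and pad its sample at the end.

**Attributes.** Number the vertices 1, …, t, and give vertex v the *position*

p(v) = 3(2tv² + v) + 1.

For u ≠ v, the sum p(u) + p(v) determines u + v and u² + v², and hence the pair {u, v}. This is the usual quadratic construction of a Sidon set. Put

Λ = 30k, U = 100k³, Q = 3∑_v p(v), L = UQ, R = (L + 2)², M = 5R.

We will use the inequality

U > 2(k + 1)(kΛ + 10). (1)

Each *light* attribute x has a position p(x), a value b(x) ∈ [0, L], and weight w₀(x) = M + b(x). The light attributes are as follows.

| Attribute | Position | Value |
|---|---|---|
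| k *fillers* | 0 | 0 |
| one *mark* for each j = 3, 6, …, Q − 3 | j | Uj |
| each vertex v | p(v) | Up(v) |
| *sentinel* z⁻ | Q | L − kΛ |
| *sentinel* z⁺ | Q | L − kΛ + 1 |

Vertex positions are 1 modulo 3, and all other positions are 0 modulo 3. The position of a set of light attributes is the sum of the positions of its members. Let A⁻ consist of the fillers and z⁻, and let A⁺ consist of the fillers and z⁺.

Let B be ten times the total weight of the light attributes, so B ≥ 80M. The *heavy* attributes are an attribute g of weight B and, for each −R ≤ i ≤ R, two *ruler* attributes rᵢ and r′ᵢ of weight B + 2M + i.

**Thresholds and tests.** Besides 0, there are three kinds of threshold.

- The *ruler thresholds* are 3B + 4M + s for all integers |s| ≤ 2R.
- The *main threshold* is τ₁ = w₀(A⁻) = (k + 1)M + L − kΛ.
- *Gauge s* is the threshold B + 2M + s. We include:
  - gauge R;
  - gauges b(x) − 1 and b(x), for each light x that is not a vertex;
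  - gauges b(v) − Λ − 1 and b(v) + Λ, for each vertex v;
  - gauge b(u) + b(v) − 1, for each edge uv.

Every gauge s other than R satisfies −1 ≤ s < L.

The tests are A⁻, A⁺, all sets of at most four attributes, and all sets consisting of every light attribute and at most two heavy ones. The weights, and the numbers of attributes, thresholds and tests, are polynomial in t.

**Coarse estimates.** Consider any weighting that agrees with w₀ on the heavy attributes and has light weights in [M, M + L]. Its light attributes weigh at most B/5 in total. We compare weights with the numerical values of the thresholds.

**(F1)** A set of light attributes is below every gauge, as is {g, x} for light x. A set containing a ruler attribute and one further attribute is above every gauge, as is a set containing g and three further attributes.

Indeed, the first two kinds of set weigh at most B + M + L < B + 2M − 1. The last two weigh at least B + 3M − R > B + 2M + R.

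**(F2)** A set with at most two heavy attributes is below every ruler threshold. A set containing three heavy attributes and one further attribute is above every ruler threshold.

Here the first kind weighs at most 2B + 6M + B/5 < 3B. The second contains at least two ruler attributes, and weighs at least 3B + 5M − 2R > 3B + 4M + 2R.

**No independent set implies rigidity.** Suppose Γ has no independent set of size k, and fix any solution, with weights w. We determine the side of every set at every threshold.

Threshold 0 is settled by the singletons and positivity. Consider a gauge or a ruler threshold. Sets of at most four attributes are tests. By (F1) and (F2), applied to w₀, every larger set either lies inside a test that is below or contains a four-element test that is above. Positivity settles these sets too.

The main threshold remains. Every heavy singleton is above it, so we need only consider sets of light attributes. We first estimate their weights.

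The tests {g, rᵢ, r′ⱼ} at the ruler thresholds show that the sequences w(rᵢ) and w(r′ᵢ) satisfy Proposition 3.2, with ρ = 2R. Rescale the solution so that γ = 1. Then

w(r_R) − w(r_{−R}) = 2R, and |w(r_s) − w(r₀) − s| ≤ 3 for |s| ≤ L.

Put μ = (w(r₀) − w(g))/2, and put δ(x) = w(x) − μ − b(x) for light x. For distinct light x and y,

w({g, x, y}) − w(r₀) = b(x) + b(y) + δ(x) + δ(y). (2)

At a gauge s ≠ R, the test {r_s} is below and the test {r_{s+1}} is above. The test {g, x, y} is above exactly when b(x) + b(y) > s. So the quantity in (2) exceeds s − 3 if b(x) + b(y) > s, and is less than s + 4 otherwise.

Apply this to the listed gauges, with o a filler:

- |δ(x) + δ(o)| < 4, for every light x ≠ o that is not a vertex;
- |δ(v) + δ(o)| < Λ + 4, for every vertex v;
- δ(u) + δ(v) > −4, for every edge uv.

The first line, applied to the three pairs among any three fillers, gives |δ(o)| < 6. Hence

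|δ(x)| < 10 for non-vertices, and |δ(v)| < Λ + 10 for vertices. (3)

In particular, every light x satisfies

|w(x) − μ − Up(x)| ≤ kΛ + 10. (4)

Any two light weights therefore differ by at most 2L. At gauge R, the test {r_R} is below and the test {r_{−R}, x} is above, so every light weight exceeds 2R. Since 2R > 2L(k + 1), any j + 1 light attributes outweigh any j of them, for j ≤ k + 1.

Now let X be a set of light attributes. The test A⁻ is below τ₁ and the test A⁺ is above it. Both have size k + 1 and position Q.

- If |X| ≤ k, then w(X) < w(A⁻), so X is below.
- If |X| ≥ k + 2, then w(X) > w(A⁺), so X is above.
- If |X| = k + 1 and its position is less than Q, then w(X) < w(A⁻), by (1) and (4). If its position is greater than Q, then likewise w(X) > w(A⁺).
- If |X| = k + 1, its position is Q, and it contains a sentinel, then its other members have position 0. So X is A⁻ or A⁺.

In the remaining case, X has size k + 1, position Q, and no sentinel. By the edge inequalities, the vertices with δ(v) ≤ −2 form an independent set, so there are at most k − 1 of them. From (3),

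w(X) − (k + 1)μ − L > −(k − 1)Λ − 10(k + 1),

w(A⁺) − (k + 1)μ − L < −kΛ + 1 + 10(k + 1).

Thus w(X) − w(A⁺) > Λ − 20(k + 1) − 1 = 10k − 21 > 0, and X is above.

None of these conclusions depended on the solution, so the system is rigid.

**An independent set changes one label.** Let I be independent with |I| = k. Obtain w_I from w₀ by subtracting Λ from each vertex in I and adding Λ to every other vertex. Light weights stay in [M, M + L], and w_I(E) ≤ Θ. Keeping the thresholds fixed, we find all sets that change sides. Such a set must contain a vertex.

Nothing changes at threshold 0 or, by (F2), at a ruler threshold. By (F1), a change at a gauge can only involve a set {g, v, y}, with v a vertex and y light. Such a set is below gauge R under both weightings, since 2L < R.

Assign every other gauge the position of the attribute or edge that introduced it. Gauge s then has s within kΛ + 1 of U times its position. Under either weighting, the weight of {g, v, y} minus B + 2M is within (k + 1)Λ of U(p(v) + p(y)). By (1), a change requires the gauge to have position p(v) + p(y). There are two cases.

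- Suppose y is a vertex. The position is 2 modulo 3, so the gauge belongs to an edge. Pair sums are distinct, so that edge is vy. The set is above the gauge under w₀. Its weight does not decrease, because at most one of v and y lies in I.
- Suppose y is not a vertex. The position is 1 modulo 3, so the gauge belongs to some vertex u. Since p(u) < Q, the attribute y is not a sentinel. Under both weightings, the weight of the set minus B + 2M lies in [b(u) − Λ, b(u) + Λ]. The set stays above the lower gauge of u and below the upper one.

So nothing changes at a gauge.

At the main threshold, sets with a heavy attribute stay above. Sets of at most k light attributes stay below, and sets of at least k + 2 stay above, because M > kL. Sets of k + 1 light attributes with position other than Q keep their sides, by (1). The weights of A⁻ and A⁺ do not change.

What remains are the sets X of size k + 1 and position Q with no sentinel. Each has w₀(X) = τ₁ + kΛ. It falls below τ₁ exactly when it contains I and no other vertex. Its last member must then have position Q − p(I). Since 3 divides k, this is a multiple of 3 strictly between 0 and Q, so exactly one mark qualifies.

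Thus exactly one set X_I changes sides, and it moves from above τ₁ to below. It is not a test: it has more than four members and no sentinel.

**Padding.** By Proposition 3.1, the sample of the system satisfies parts 1 and 2 with f = h[w₀] and f_I = h[w_I], apart from the bounds involving ε. Let m₀ be its number of examples.

Add new attributes until the total number n is at least (m₀ + Θ + 1)^{1/ε}. Give each new attribute weight Θ + 1 in f and in every f_I, and add its singleton as a positive example.

Any consistent halfspace has positive weights on the old attributes and rejects E, so its threshold is positive. Each new weight exceeds that threshold. Every example containing a new attribute is therefore positive, and parts 1 and 2 are preserved. The weights and threshold of f and of every f_I now lie in [1, n^ε], and there are at most n + m₀ ≤ n + n^ε examples. ∎

## 4 Other Version-Space Operations

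We now turn to other operations on version spaces in HS. An algorithm that outputs a halfspace is assumed to give rational weights and a rational threshold.

**Comparison:** Suppose f has integer weights of absolute value at most W. For any rational w, we can compute the minimum of w(X) over X ∈ f and the maximum over X ∉ f, with sets attaining them. The knapsack recurrence does this by recording the extreme values of w for each prefix of the attributes and each partial sum of f's weights. The time is polynomial in n, W and the length of w. In particular, any halfspace can be tested for equality with the f of Theorem 3.1 in polynomial time.

**Boundary Elements:** Linear programming finds a consistent halfspace. Finding an extremal one is harder.

**Theorem 4.1** Given a consistent sample, it is NP-hard to find one element of S, and NP-hard to find one element of G.

**Proof:** Use the sample of Theorem 3.1. If Γ has no independent set of size k, then S = {f}. Otherwise some f_I is a proper subset of f, so f ∉ S. Comparing any element of S with f therefore decides Independent Set. For G, exchange the positive and negative labels, since HS is closed under complement. ∎

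**Size and Random Selection:** Hirsh, Mishra, and Pitt (1997) point to random selection from the version space as an alternative to waiting for convergence. If the selection is to be uniform over concepts, rather than over weight vectors, it is also intractable.

**Theorem 4.2** It is NP-hard to approximate the size of the version space within any factor polynomial in n. Unless NP = RP, no randomized polynomial-time algorithm samples every nonempty version space within total variation distance 1/2 of uniform.

**Proof:** Given a graph on t ≥ 2 vertices, add t new disjoint edges and increase the required size of the independent set by t. Then add isolated vertices to meet the restrictions on k. A negative instance stays negative. A positive instance now has at least 2ᵗ independent sets of the required size.

By Theorem 3.1, the version space has either one element or more than 2ᵗ, while n is polynomial in t. This proves the first claim. In the positive case, the sampler returns a consistent halfspace different from f with probability at least 1/2 − 2⁻ᵗ. We can recognize this event, and it cannot occur in the negative case. ∎

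**Choosing Examples:** It is NP-hard to find an example whose label the version space leaves open, when one exists. Such an example is checked by two linear programs, and it certifies that Γ has an independent set of size k.

Unless P = NP, we also cannot list the essential examples of a halfspace in time polynomial in the input and output, even with weights given in unary. To see this, run such an algorithm on f for the time it would need if the output were no larger than the sample. The sample has converged exactly when the algorithm finishes and lists only examples from the sample.

These results concern exact identification. The probability that a random example has an undetermined label can still be estimated to inverse-polynomial additive error, by drawing examples and testing consistency.

## 5 Example Concept Classes

**Halfspaces with Fewer Examples or Smaller Weights:** Unless P = NP, neither occurrence of n^ε in Theorem 3.1 can be replaced by a constant.

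**Proposition 5.1** Suppose a sample of m examples is given with a consistent halfspace f whose integer weights have absolute value at most W. For each fixed c, convergence in HS is decidable in time polynomial in n, m and W if either m ≤ n + c or W ≤ c.

**Proof:** Suppose m ≤ n + c. Let K be the cone of pairs (w, θ) with w(X) ≥ θ on P and w(X) ≤ θ on N. Let K_f ⊆ K be the corresponding cone for the whole truth table of f.

Every halfspace has a representation without ties, so both cones have interior points, and a second consistent halfspace gives a point of K outside K_f. Conversely, if K ≠ K_f, then some interior point of K lies outside K_f and defines a second consistent halfspace. Thus convergence means K = K_f.

The cone K_f contains no line, so we reject if K does. Otherwise K is generated by its extreme rays. Each ray is determined by n of the m constraints, so there are at most m^c of them. We test each ray for membership in K_f by the knapsack recurrence.

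Now suppose W ≤ c. An example X is essential exactly when the linear system describing f with the label of X reversed is feasible. Strict inequalities in this system may be given margin 1. The knapsack recurrence provides a separation oracle: check X directly, and cover the other examples by forcing each coordinate in turn to differ from X. The ellipsoid method therefore decides whether X is essential in polynomial time (Grötschel, Lovász, & Schrijver 1988).

Permuting attributes of equal weight preserves essential examples. These permutations have at most (n + 1)^{2W+1} orbits on the cube. We test one member of each orbit, and check by counting that every essential orbit lies entirely in the sample. ∎

**Horn Sentences:** The concepts defined by Horn sentences are the families of sets closed under intersection. Their consistency problem is polynomial (Hirsh, Mishra, & Pitt 1997), and their version spaces were studied by Makino, Hatanaka, and Ibaraki (1999).

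Babin (2026) proved that it is coNP-complete to decide whether a list contains all characteristic models of a given Horn sentence, even for acyclic rules with bodies of size at most three. The next theorem is a close relative of that result and uses rules of the same shape. The additional point is that the sentence can be enforced by examples.

**Theorem 5.1** Convergence for Horn sentences is coNP-complete, even when both boundary sets are singletons.

**Proof:** Let φ be a 3-CNF formula on x₁, …, x_t. We may assume that t ≥ 4, that the clauses are distinct, that each has three distinct variables, and that x₁ occurs in none.

The attributes are the 2t literals, an attribute a, and attributes z_{j,i} for each clause j and 0 ≤ i < t. Write z_{j,t} = a for every j. Let βⱼ be the set of negations of the literals of clause j. Take the rules

βⱼ → z_{j,0}, and {z_{j,i−1}, ℓ} → z_{j,i} for 1 ≤ i ≤ t and ℓ ∈ {xᵢ, ¬xᵢ}.

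Let F be the family of sets closed under these rules. A body is never in F, but a body together with its head is in F.

Call the following sets *blocks*:

- ∅, and each single literal;
- {z_{j,0}, …, z_{j,i}, ℓ}, for 0 ≤ i < t and ℓ ∈ βⱼ;
- {z_{j,h}, …, z_{j,i}, x_h, ¬x_h}, for 1 ≤ h ≤ i < t;
- D_h = {z_{j,i} : all j, h ≤ i ≤ t} ∪ {x_h, ¬x_h}, for 1 ≤ h ≤ t.

Every rule whose head lies in a block has a body that meets the block. So the complement of each block is in F.

Let P consist of these complements and of each body together with its head. Let N consist of the bodies. Let F₀ be the closure of P under intersection.

Both F₀ and F are consistent, and every consistent Horn concept contains F₀. Every such concept is also contained in F. Indeed, if one of its members contained a body but not the head, intersecting that member with the body plus its head would give a negative example. Hence S = {F₀} and G = {F}. We show that F₀ = F if and only if φ is unsatisfiable.

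Suppose φ is satisfiable, and let X be the set of literals true in a satisfying assignment. Then X ∈ F and a ∉ X. The set X meets every D_h and has more than three literals, so every member of P that contains X also contains a. Thus X ∉ F₀.

Suppose φ is unsatisfiable, and let X ∈ F. It suffices to show that every attribute outside X lies in a block disjoint from X. This is immediate for literals, so suppose z_{j,i} ∉ X.

If X contains neither literal of some x_h with h ≤ i, take the largest such h. Reading the rules backward shows that z_{j,h}, …, z_{j,i} are all outside X. This gives a block when i < t. When i = t, the same reasoning applies to every j and gives D_h.

If there is no such h, then z_{j,0}, …, z_{j,i} are all outside X, and hence so is some literal of βⱼ. This gives a block when i < t. When i = t, the set X contains a literal of every variable and contains no βⱼ. Choosing one literal of each variable from X would then satisfy φ, which is impossible. ∎
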